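# When Clique Projections for the Stable Set Problem Need Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-variable constraints limit reductions for the maximum weight stable set (MWSS) problem in two ways. A clique projection may create a constraint on three or more variables, and probing, which only records relations between pairs of variables, may be unable to describe the optimal solutions. This paper shows that the two limitations affect exactly the same graphs. No sequence of clique projections of a graph creates a hyperedge with three or more nodes if and only if, for every nonnegative weighting, any nodes that pairwise lie in an MWSS all lie in one MWSS. It suffices to project cliques with at most three nodes. The graphs that cannot be made to need a hyperedge by a sequence of edge projections are characterized by forbidden induced subgraphs, namely three small graphs and the odd cycles of length at least nine. For claw-free graphs, the same list characterizes the property for arbitrary clique projections.

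*Key words:* Maximum weight stable set; clique projection; probing; hypergraphs; forbidden induced subgraphs

## 1. Introduction

A set of nodes in a graph is *stable* if no edge joins two of them. Many reductions for the problem of finding a maximum weight stable set (MWSS) work by adding constraints. As long as these constraints have at most two variables, the result is again a stable set problem on a graph. Sewell, Jacobson, and Kaul [14] developed two techniques for finding constraints. *Probing* fixes one variable and records its effect on the others, so it only produces two-variable constraints. *Clique projection* assumes that the solution meets a given clique and adds the consequences of that assumption. These may involve many variables, so the graph may become a hypergraph.

Earlier versions of clique projection avoid hypergraphs by restricting the clique. Lovász and Plummer [10] projected cliques whose neighborhood has stability number at most two, and Mannino and Sassano [11] projected edges. Sequences of projections are also used to generate cutting planes [4,12]. The procedure of Corrêa et al. [4] allows arbitrary cliques, but retains only the two-variable consequences.

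Call a graph *flat* if no sequence of clique projections creates a hyperedge with three or more nodes. The purpose of this paper is to determine how flatness is related to the limits of probing. The main result (Theorem 10) states that a graph is flat if and only if, for every nonnegative weighting, its inclusionwise maximal MWSSs are the maximal solutions of some system of two-variable constraints.

One direction is easy, because a large weight on a clique forces every MWSS to meet it. The other direction is also easy for perfect graphs, whose stable set polytopes are described by nonnegativity and clique inequalities [3]. In an arbitrary graph, however, the optimal solutions may be determined by odd cycles, webs, or other facets. The theorem says that whenever these create a dependence among three variables, some sequence of edge and triangle projections creates one as well.

The closest earlier results concern pairs of nodes or special structures. Witt, Lübbecke, and Reed [15] characterized even and odd pairs of nodes in terms of the stable set polytope. Dilworth [5] showed that the maximum antichains of a partial order form a distributive lattice, which gives a two-variable description of the maximum stable sets of a comparability graph. Jeavons, Cohen, and Cooper [8] related two-variable descriptions of constraint relations to closure under a majority operation. Their theorem concerns relations derived by conjunction and elimination of variables, and does not cover the optimal solutions of an arbitrary linear objective.

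Section 2 gives the definitions and three elementary propositions. Section 3 finds the forbidden induced subgraphs for edge projections. Section 4 proves the result on triangle-free graphs that is used to handle facets other than cliques. Section 5 proves the main theorem, identifies several classes of flat graphs, and gives an algorithmic consequence. We do not determine the complexity of recognizing flat graphs in general, or of finding an MWSS in them.

## 2. Clique Projections and Probing

Throughout this section, let $G=(V,E)$ be a graph. All weightings $b$ are nonnegative, and $\alpha_b(G)$ denotes the weight of an MWSS. Every MWSS is contained in a *maximal MWSS*, that is, one that is also a maximal stable set. Cliques are nonempty but need not be maximal. A *hole* is an induced cycle of length at least four, and $G$ *contains* a graph if it has an induced copy of it. The *net* consists of a triangle with one pendant node attached to each of its nodes.

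Let $K$ be a clique. Following [14], a *stable cover* of $K$ is a stable set $C\subseteq V\setminus K$ such that every node of $K$ has a neighbor in $C$. Thus $K$ meets every maximal stable set if and only if it has no stable cover. The projection defined in [14] adds the inequality $\sum_{v\in C}x_v\le |C|-1$ for each minimal stable cover $C$.

Let $G|K$ be the graph obtained by deleting each node that is a stable cover by itself, and joining each pair of nodes that is a minimal stable cover. The nodes of $K$ are retained. The projection is *exact* if $K$ has no minimal stable cover with three or more nodes. The graph $G$ is *flat* if every projection is exact in every sequence
$$G,\quad G|K_1,\quad (G|K_1)|K_2,\quad\ldots,$$
where each $K_i$ is a clique of the current graph.

**Proposition 1** *Let $K$ be a clique of $G$.*

1. *Every stable set of $G$ that meets $K$ is stable in $G|K$. If the projection is exact, then every stable set of $G|K$ is contained in a stable set of $G$ that meets $K$.*
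2. *If $G'$ is an induced subgraph of $G$ that includes $K$, then $G'|K$ is an induced subgraph of $G|K$.*
3. *$G$ has a clique whose projection is not exact if and only if $G$ contains a net.*

**Proof.** A stable set that meets $K$ includes no stable cover of $K$. A stable set that misses $K$ and cannot be extended by a node of $K$ includes a minimal one. This proves (1), and (2) follows from the definition.

For each node of a minimal stable cover, some node of the clique is adjacent to it and to no other node of the cover. Three such pairs induce a net. Conversely, the pendant nodes of a net form a minimal stable cover of its triangle. ■

Thus $G$ is flat if and only if no sequence of projections, including the empty sequence, produces a graph that contains a net. By part (2), deleting nodes between projections, as is done in [14], would not change the definition.

For a weighting $b$, the *fully probed graph* $G_b$ is obtained from $G$ by deleting each node that lies in no MWSS, and joining each remaining pair of nodes that lies in no common MWSS. These are all the deletions and new edges that any probing procedure could find without losing an optimal solution.

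A *triad* for $b$ is a set of three nodes $P=\{p_1,p_2,p_3\}$ such that every two of them lie in an MWSS, but no MWSS includes $P$. *Witnesses* for $P$ are MWSSs $S_1,S_2,S_3$ with $S_i\cap P=P\setminus\{p_i\}$. The next proposition combines two standard ideas, Gilmore's criterion for conformal hypergraphs [1] and the majority property of two-variable constraints [13].

**Proposition 2** *The following are equivalent.*

1. *$G$ has no triad for any weighting.*
2. *For every weighting $b$, the maximal MWSSs are the maximal stable sets of $G_b$.*
3. *For every weighting, the maximal MWSSs are the maximal solutions in $\{0,1\}^V$ of some system of inequalities with at most two variables each.*

**Proof.** Every MWSS is stable in $G_b$. So if (2) fails, there is a minimal stable set $X$ of $G_b$ that lies in no MWSS, and $|X|\ge3$. Choose $P\subseteq X$ with $|P|=3$, and add one to the weight of each node of $X\setminus P$. The new MWSSs are the old ones that include $X\setminus P$, so $P$ is a triad. Hence (1) implies (2). Clearly (2) implies (3).

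Suppose (3) holds and $P$ is a triad, and choose maximal witnesses. Let $M$ consist of the nodes that lie in at least two witnesses. On any two coordinates, $M$ agrees with one of the witnesses, so $M$ satisfies the system. Hence $M$ lies in an MWSS, which is impossible because $P\subseteq M$. ■

We also need the exchange argument of Chvátal [3]. The symmetric difference of two sets is denoted by $\triangle$.

**Proposition 3** *Let $S_1,S_2,S_3$ be witnesses for a triad $P$, and let $i\ne j$. If $D$ is the node set of a component of $G[S_i\triangle S_j]$, then $S_i\triangle D$ is an MWSS. Furthermore, $p_i$ and $p_j$ lie in the same component.*

**Proof.** The sets $S_i\triangle D$ and $S_j\triangle D$ are stable and their weights sum to $2\alpha_b(G)$, so both are MWSSs. If $p_i\in D$ and $p_j\notin D$, then $P\subseteq S_i\triangle D$, a contradiction. ■

## 3. Edge Projections

The projection of an edge $uv$ is always exact, and it corresponds to closing a bigraph after adding the constraint $x_u+x_v\ge1$ [14]. It may nevertheless create a net, and hence a clique whose projection needs a hyperedge. This section determines when that can happen.

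For $k\ge1$, let $O_k$ be a cycle of length $2k+1$ with one pendant node attached to each of $\max(4-k,0)$ consecutive nodes. These graphs are listed in Table 1.

Table 1

| Graph | Length of cycle | Pendant nodes |
|---|---|---|
| $O_1$ (the net) | 3 | three |
| $O_2$ | 5 | two, at adjacent nodes |
| $O_3$ | 7 | one |
| $O_k$, $k\ge4$ | $2k+1$ | none |

*Forbidden induced subgraphs for edge projections.*

**Theorem 4** *Some sequence of edge projections transforms $G$ into a graph that contains a net if and only if $G$ contains $O_k$ for some $k\ge1$.*

**Proof.** Let $k\ge2$. Choose consecutive nodes $a,u,v,c$ on the cycle of $O_k$ such that $a,u,v$ have no pendant nodes and, if $k\le3$, the node $c$ has one. Projecting $uv$ adds the single edge $ac$. Once $v$ is deleted, the cycle is shorter by two and $u$ is pendant at $a$. The result contains $O_{k-1}$. Sufficiency follows by induction and Proposition 1(2).

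For necessity, it is enough to show that if $G|\{u,v\}$ contains a copy $O$ of $O_k$, then $G$ contains $O_k$ or $O_{k+1}$. We may assume that $O$ has a new edge. Let $X=N(u)\setminus N(v)$ and $Y=N(v)\setminus N(u)$, so that $v\in X$ and $u\in Y$. In the projection, every node of $X$ is adjacent to every node of $Y$, and every new edge joins $X\setminus\{v\}$ to $Y\setminus\{u\}$.

Since $O$ has no cycle of length four, we may assume by symmetry that $O$ meets $X$ in a single node $a$. Then every new edge of $O$ is incident to $a$, and $v\notin O$. The only neighbor of $u$ in $O$ is $a$. The neighbors of $v$ in $O$ are the nodes of $Y\cap O$, all of which are adjacent to $a$ in $O$.

If $a$ is a pendant node of $O$, then replacing it by $v$ gives $O_k$ in $G$. Otherwise, let $c$ and $d$ be the neighbors of $a$ on the cycle. Let $O'$ be $O$ without the pendant node at $a$, if there is one. Note that $u\notin O'$. There are three cases.

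1. If $c,d\in Y$, replace $a$ by $v$ in $O'$ and use $u$ as a pendant node at $v$. This shows that $G$ contains $O_k$.
2. If neither $ac$ nor $ad$ is new, then $O'$ is induced in $G$, and $u$ can serve as a pendant node at $a$. Again $G$ contains $O_k$.
3. Otherwise, we may assume that $ac$ is new and $d\notin Y$. Replace $ac$ in $O'$ by the path $a,u,v,c$. This gives a hole of length $2k+3$ in $G$ that retains every pendant node not attached to $a$. Hence $G$ contains $O_{k+1}$. ■

For each fixed $\ell$, Chudnovsky, Scott, and Seymour [2] gave a polynomial time algorithm that tests for an odd hole of length at least $\ell$. The condition of Theorem 4 can therefore be tested in polynomial time. The following example shows that excluding the graphs $O_k$ does not guarantee flatness.

**Example 5** *Join a node $h$ to every node of a path $a_1,a_2,a_3,a_4$, and attach pendant nodes $q,q_1,q_4$ to $h,a_1,a_4$, respectively. This graph has no holes. It contains no net, because every triangle includes $h$ and one of $a_2,a_3$, and all other neighbors of $a_2$ and $a_3$ are adjacent to $h$. So edge projections never produce a net. However, projecting the triangle $\{h,a_1,a_2\}$ adds the edge $q_1a_3$, after which $\{h,a_3,a_4,q,q_1,q_4\}$ induces a net.*

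## 4. Three-Colorings of Triangle-Free Graphs

A *Kempe coloring* is a partition of the nodes into nonempty stable sets, every two of which induce a connected subgraph [9]. A minimal counterexample to the main theorem will yield a triangle-free graph with such a coloring, and the following theorem will rule it out.

**Theorem 6** *Every triangle-free graph that has a Kempe coloring with three colors contains $O_k$ for some $k\ge2$.*

In particular, this applies to every triangle-free uniquely 3-colorable graph, since a unique coloring is a Kempe coloring [7].

Three propositions are needed for the proof. Throughout the remainder of this section, suppose that $H$ is a counterexample, with colors $0,1,2$. Direct each edge from color $i$ to color $i+1\pmod 3$. Every node has an in-neighbor and an out-neighbor. Shifting the colors cyclically preserves the arcs, and interchanging two colors reverses all of them. Both symmetries will be used.

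A node outside a hole is *private at $x$* if $x$ is its only neighbor on the hole. Since $H$ is triangle-free and contains no $O_k$, the following facts hold.

- Every cycle of length five is a hole. A node outside it has at most two neighbors on it, and these are nonadjacent.
- Two nodes that are private at adjacent nodes of a 5-cycle are adjacent.
- A hole of length seven has no private nodes, and there are no longer odd holes.

Around any cycle, the numbers of forward and backward arcs are congruent modulo three. Hence every 5-cycle can be written as $(v_0,v_1,v_2,v_3,v_4)$ with
$$v_0\to v_1\to v_2\to v_3\to v_4\qquad\text{and}\qquad v_0\to v_4 .$$
All 5-cycles below are written in this order.

**Proposition 7** *Let $D=(v_0,v_1,v_2,v_3,v_4)$ be a 5-cycle of $H$.*

1. *If $g\to v_0$ and $v_4\to h$, then $g$ is adjacent to $v_3$ or $h$ is adjacent to $v_1$.*
2. *If some out-neighbor of $v_4$ is adjacent to $v_1$, then every in-neighbor of $v_1$ is adjacent to $v_4$.*
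3. *If some in-neighbor of $v_0$ is adjacent to $v_3$, then every out-neighbor of $v_3$ is adjacent to $v_0$.*

**Proof.** Assume that $v_i$ has color $i \bmod 3$.

(1) The nodes $g,h,v_2$ all have color 2. Thus $g$ and $h$ are nonadjacent, so they are not both private. The only possible second neighbor on $D$ is $v_3$ for $g$, and $v_1$ for $h$.

(2) Let $h$ be such an out-neighbor, so that $D'=(v_1,v_2,v_3,v_4,h)$ is a 5-cycle. Suppose that $u\to v_1$ and $u$ is not adjacent to $v_4$. Since $u$ and $v_3$ have color 0, the node $u$ is private at $v_1$ on both $D$ and $D'$.

Let $h\to f$. Then $f$ has color 0, so it is not adjacent to $u$, $v_0$, or $v_3$. Hence $f$ is not private at $h$ on $D'$, and it must be adjacent to $v_2$. It is not adjacent to $v_4$, because $H$ is triangle-free. So on $D$, the nonadjacent nodes $u$ and $f$ are private at $v_1$ and $v_2$, a contradiction.

(3) Reverse the arcs and apply (2). ■

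**Proposition 8** *Let $Q$ be an induced path of $H$ that uses two colors, and let $v$ have the third color. Then all neighbors of $v$ in the interior of $Q$ have the same color.*

**Proof.** Otherwise there are interior nodes $m$ and $s$ with $m\to v\to s$ and with no neighbor of $v$ between them. The subpath from $m$ to $s$ forms an odd hole with $v$. The nodes of $Q$ immediately beyond $m$ and $s$ are private, so the hole is a 5-cycle $(v_0,m,v,s,v_4)$. The first of these private nodes is an in-neighbor of $m$ that is not adjacent to $v_4$. The second is an out-neighbor of $s$ that is not adjacent to $v_0$. Thus the conclusions of Proposition 7(2) and 7(3) both fail, although 7(1) shows that one of their hypotheses holds. ■

Since every node has an out-neighbor, $H$ has a directed cycle.

**Proposition 9** *Let $C=w_0,w_1,\ldots,w_{L-1}$ be any shortest directed cycle of $H$, with subscripts taken modulo $L$.*

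1. *$C$ is a hole and $L$ is a multiple of six.*
2. *If $y\notin C$ and $w_i\to y\to w_j$, then $j=i+2$.*
3. *No node is adjacent to both $w_i$ and $w_{i+3}$.*

**Proof.** A chord would create a shorter directed cycle. The length $L$ is a multiple of three, and it is neither three nor an odd number at least nine. This proves (1). In (2), the colors give $j\equiv i+2\pmod3$, and any such $j$ other than $i+2$ gives a shorter directed cycle through $y$.

For (3), assume by symmetry that $w_i$ has color $i\bmod3$, that $w_0\to y$, and that $w_3\to y$. By (1), $y\notin C$. By (2), $y$ has no out-neighbor on $C$, so all its neighbors on $C$ have color 0. On the 5-cycle $D=(w_0,w_1,w_2,w_3,y)$, the node $w_{-1}$ is private at $w_0$. A third neighbor of $y$ on $C$ would be private at $y$ and not adjacent to $w_{-1}$, so there is none. Hence replacing $w_1,w_2$ by $y$ in $C$ gives a hole of length $L-1$, which forces $L=6$.

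Let $y\to h$. Proposition 7(1), with $g=w_5$, shows that $h$ is adjacent to $w_1$. Shifting the subscripts by three shows that $h$ is adjacent to $w_4$. Thus $h$ is related to $w_1,w_4$ as $y$ is to $w_0,w_3$, and the same argument shows that an out-neighbor $f$ of $h$ is adjacent to $w_2$. The node $f$ has the color of $w_0$. It is not adjacent to $y$ or $w_4$, because both are neighbors of $h$. So on $D$, the nonadjacent nodes $f$ and $w_4$ are private at $w_2$ and $w_3$, a contradiction. ■

**Proof of Theorem 6.** Consider a shortest directed cycle $C$, numbered so that $w_i$ has color $i\bmod3$, together with a path $R$ in colors 0 and 1 from $\{w_0,w_1\}$ to $\{w_3,w_4\}$. Such a path exists because the coloring is a Kempe coloring. Choose the cycle, its numbering, and the path so that $R$ is as short as possible. Extend $R$ at each end by the other node of the corresponding pair. The resulting path $Q$ is induced, because $R$ is shortest and $C$ is a hole.

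The node $w_2$ has neighbors of both colors on $Q$, so two of its consecutive neighbors along $Q$ have different colors. By Proposition 8, one of these is an end of $Q$, and hence is $w_1$ or $w_3$. Interchanging colors 0 and 1 and replacing $w_i$ by $w_{4-i}$ if necessary, assume that it is $w_1$. Then $Q$ begins with $w_1,w_0,y$ for some $y\notin C$, and the next neighbor $s$ of $w_2$ along $Q$ has color 0. The subpath from $w_1$ to $s$ forms an odd hole $D$ with $w_2$.

*Case 1: $D$ has length seven.* A node following $s$ on $Q$ would be private, so $s$ is an end of $Q$. Therefore $Q=w_1,w_0,y,y',w_4,w_3$, where $y'\notin C$. The node $w_{-1}$ must have a neighbor on $D$ other than $w_0$. This neighbor is not $w_1$, $w_2$, or $w_3$, because $C$ is a hole. It is not $y$, because $H$ is triangle-free. It is not $y'$, because $w_{-1}\to y'\to w_4$ would contradict Proposition 9(2). It is not $w_4$, by Proposition 8 applied to $Q$ and $w_{-1}$. So this case cannot occur.

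*Case 2: $D=(w_0,w_1,w_2,s,y)$.* By Proposition 9(3), $y$ is not adjacent to $w_3$. Hence $s\ne w_3$, so $s\notin C$, and $w_3$ is private at $w_2$ on $D$. The node following $s$ on $Q$ is an out-neighbor of $s$ that is not adjacent to $w_0$. Proposition 7(3) then shows that $w_{-1}$ is not adjacent to $s$, so $w_{-1}$ is private at $w_0$.

The only neighbor of $y$ on $C$ is $w_0$. Indeed, by Proposition 9(2), an out-neighbor on $C$ would be $w_2$, which is not adjacent to $y$. Another in-neighbor on $C$ would be private at $y$ on $D$ and not adjacent to $w_{-1}$.

The only neighbor of $s$ on $C$ is $w_2$. Indeed, an out-neighbor on $C$ would be $w_4$. Replacing $w_3$ by $s$ would then give a shortest directed cycle for which $y$ violates Proposition 9(3). Another in-neighbor on $C$ would be private at $s$ on $D$ and not adjacent to $w_3$.

It follows that $w_0,y,s,w_2,w_3,\ldots,w_{-1}$ is a hole of length $L+1$, so $L=6$. Let $y\to h$. By Proposition 7(1), with $g=w_{-1}$, the node $h$ is adjacent to $w_1$. It must also have a neighbor other than $y$ on this hole of length seven. The nodes $w_0$ and $s$ are excluded because $H$ is triangle-free, $w_2$ and $w_5$ by their color, and $w_4$ by Proposition 9(3). Hence $h\to w_3$.

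Now $w_0,y,h,w_3,w_4,w_5$ is a shortest directed cycle, and $R-w_0$ is a path from $\{w_0,y\}$ to $\{w_3,w_4\}$. This contradicts the choice of $R$. ■

## 5. Flat Graphs

The main result can now be proved.

**Theorem 10** *The following are equivalent for every graph $G$.*

1. *$G$ is flat.*
2. *No sequence of projections of cliques with at most three nodes produces a graph that contains a net.*
3. *$G$ has no triad for any weighting $b\ge0$.*
4. *For every $b\ge0$, the maximal MWSSs are the maximal stable sets of the fully probed graph $G_b$.*
5. *For every $b\ge0$, the maximal MWSSs are the maximal binary solutions of some system of inequalities with at most two variables each.*

**Proof.** Conditions (3), (4), and (5) are equivalent by Proposition 2, and (1) implies (2) by Proposition 1.

*(3) implies (1).* A graph that contains a net has a triad: give weight one to the triangle and zero to all other nodes, and take the three pendant nodes. So it is enough to show that if the projection of $K$ is exact and $G|K$ has a triad for $b$, then $G$ has a triad.

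Give weight zero to the deleted nodes, and add a constant larger than $b(V)$ to the weight of every node of $K$. The MWSSs of $G$ are now the sets of largest $b$-weight among the stable sets that meet $K$. By Proposition 1(1), each of them is an MWSS of $G|K$ for $b$, and each MWSS of $G|K$ lies in one of them. So the triad of $G|K$ is a triad of $G$.

*(2) implies (3).* Condition (2) is preserved by deleting nodes and by projecting cliques with at most three nodes. Suppose that some graph satisfying (2) has a triad. Choose such a graph $G$ with as few nodes as possible and, subject to this, as many edges as possible. Let $P$ be a triad for $b$, and let $S_1,S_2,S_3$ be any witnesses. We establish six properties.

(a) *Every node lies in a witness.* Otherwise it can be deleted, and $P$ remains a triad.

(b) *A clique $K$ with at most three nodes that meets all three witnesses has no stable cover.* The witnesses are stable in $G|K$, and every stable set of $G|K$ is stable in $G$. So $P$ is a triad of $G|K$, and the choice of $G$ gives $G|K=G$. Thus $K$ has no minimal stable cover with one or two nodes. It has no larger one, because $G$ contains no net.

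(c) *Every clique $K$ with no stable cover meets $P$.* Here we use the weight reduction of [14]. Subtract $\min_{v\in K}b_v$ from the weight of each node of $K$. Every maximal stable set meets $K$ exactly once, so the maximal MWSSs do not change, and $P$ is still a triad. Some node $v\in K$ now has weight zero. If $v\notin P$, then $P$ is a triad of $G-v$, contrary to the choice of $G$.

(d) *$G$ is triangle-free.* By (a), the nodes of a triangle would lie in three different witnesses, each in exactly one. The triangle would therefore miss $P$, contradicting (b) and (c).

(e) *A node that lies in two or more witnesses belongs to $P$ and has degree at most one.* Let $q\in S_i\cap S_j$, and let $k$ be the third index. By (a), each neighbor of $q$ lies in $S_k$ and in no other witness, so it is not in $P$.

Suppose that $q$ has two neighbors $t$ and $t'$. They are nonadjacent, and the clique $\{q,t\}$ meets all three witnesses. If $w\in N(t)\setminus N(t')$, then $\{t',w\}$ is a stable cover of this clique, contrary to (b). By symmetry, $N(t)=N(t')$, so every maximal stable set includes both of $t,t'$ or neither. Deleting $t'$ and adding its weight to $t$ then preserves the triad, contrary to the choice of $G$.

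Thus $q$ has degree at most one, and $\{q\}\cup N(q)$ is a clique with no stable cover. By (c), $q\in P$.

(f) *The sets $S_i\setminus P$ form a Kempe coloring of $G-P$.* By (a) and (e), they partition $V\setminus P$. Each is nonempty, because $p_i$ has a neighbor in $S_i$; otherwise $S_i\cup\{p_i\}$ would be an MWSS that includes $P$.

Properties (a) and (e) hold for every choice of witnesses, so any two witnesses determine the third. By Proposition 3, $p_i$ and $p_j$ lie in one component of $G[S_i\triangle S_j]$. Any other component $D$ would miss $P$, and $S_i\triangle D$ could then replace $S_i$ as a witness. Hence $G[S_i\triangle S_j]$ is connected. It remains connected when the nodes $p_i$ and $p_j$, which have degree one, are deleted. What remains is $G[(S_i\cup S_j)\setminus P]$.

By (d), (f), and Theorem 6, the graph $G$ contains some $O_k$. Theorem 4 then gives a sequence of edge projections that produces a net, contradicting (2). ■

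Example 5 shows that the bound of three nodes in condition (2) cannot be lowered to two.

### 5.1. *Classes of Flat Graphs*

Theorem 10 makes it possible to prove that a graph is flat without following any sequence of projections. An *asteroidal triple* is a stable set of three nodes, every two of which are joined by a path that avoids the neighbors of the third. A *claw* is a copy of $K_{1,3}$.

**Corollary 11**

1. *Every graph with no asteroidal triple is flat.*
2. *Every comparability graph is flat.*
3. *A claw-free graph is flat if and only if it contains no net and no odd hole of length at least nine. Hence flatness of claw-free graphs can be tested in polynomial time.*

**Proof.** Suppose that $G$ is not flat. Then it has a triad $P$ with witnesses $S_1,S_2,S_3$. By Proposition 3, there is an induced path $Q_{ij}$ from $p_i$ to $p_j$ in $G[S_i\triangle S_j]$. This path alternates between $S_j$ and $S_i$, and has odd length at least three.

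(1) The third node of $P$ lies in $S_i\cap S_j$, so it has no neighbor on $Q_{ij}$. Thus $P$ is an asteroidal triple.

(2) Suppose that $G$ is the comparability graph of a partial order. By transitivity, the neighbors of a node in a stable set are either all above it or all below it. Call $i$ *high* if the neighbors of $p_i$ in $S_i$ are above $p_i$. Along $Q_{ij}$, either every edge has its upper end in $S_i$, or every edge has its upper end in $S_j$. So exactly one of $i$ and $j$ is high. This cannot hold for all three pairs.

(3) The condition is necessary by Theorem 4, and it can be tested using [2]. For sufficiency, let $G$ be claw-free and not flat, and consider $Q_{12}$ and $Q_{13}$. Apart from $p_1$, each node of these paths that is not in $S_1$ has two neighbors in $S_1$ on its own path. Since $G$ is claw-free, it has no other neighbor in $S_1$.

Suppose that the two paths share a node of $S_1$, and let $w$ be the last such node on $Q_{12}$. Then $w\notin P$. Let $x$ and $x'$ be the next two nodes of $Q_{12}$. The node $x'\in S_1$ is not on $Q_{13}$ and has no neighbor on it, so $x$ is not on $Q_{13}$ either. Let $z$ and $z'$ be the neighbors of $w$ on $Q_{13}$. Since neither $w$ nor $x$ is the center of a claw, $x$ is adjacent to exactly one of them, say $z$. Then $z\ne p_1$, so $z$ has a second neighbor $z''\in S_1$ on $Q_{13}$. The triangle $\{w,x,z\}$ and the nodes $z',x',z''$ induce a net.

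We may therefore assume that $Q_{12}$ and $Q_{13}$ share no node of $S_1$. Then they share only $p_1$. An edge between $Q_{12}-p_1$ and $Q_{13}-p_1$ would have both ends outside $S_1$, and either end would be the center of a claw. So there is no such edge. The same argument applies at $p_2$ and $p_3$. Unless $G$ contains a net, the three paths therefore form an odd hole of length at least nine. ■

### 5.2. *Computing with Projections*

Deciding whether a graph has a stable set that meets each clique in a given list is NP-complete, by the usual reduction from satisfiability [6]. In a flat graph, projections solve this problem without branching.

**Proposition 12** *Let $K_1,\ldots,K_t$ be cliques of a flat graph $G$ with $n$ nodes. In $O(tn^3)$ time, one can either determine that no stable set meets all of them, or construct a graph whose maximal stable sets are exactly the maximal stable sets of $G$ that meet all of them. In the second case, this graph is $G_b$ for every positive linear combination $b$ of the incidence vectors of $K_1,\ldots,K_t$.*

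**Proof.** Let $G^0=G$. For $i=1,\ldots,t$, obtain $G^i$ by projecting the part of $K_i$ that remains in $G^{i-1}$, and stop if this part is empty. Each step takes $O(n^3)$ time, and each projection is exact.

By Proposition 1(1) and induction, the stable sets of $G^i$ are exactly the subsets of those stable sets of $G$ that meet $K_1,\ldots,K_i$. So if the procedure stops early, no stable set meets all the cliques. Otherwise $G^t$ is the required graph. In that case, the MWSSs for $b$ are exactly the stable sets that meet every $K_i$, so $G^t=G_b$. ■
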